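# Sharp Analysis of Stability and Generalization for Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-timescale and two-timescale stochastic gradient descent (SSGD and TSGD) are basic first-order methods for stochastic bilevel optimization. Their known stability bounds need narrow step-size ranges or carry factors such as $2^{K/2}$, where $K$ is the number of outer iterations. We show that the worst-case stability of both methods is governed by an explicit recursion in two scalars. The resulting bound holds for every step-size schedule and every number $T$ of inner iterations, and none of its coefficients can be lowered.

We then analyze the recursion in three settings. For strongly convex objectives with condition number $\kappa$ and $m$ validation samples, an $O(1/m)$ bound uniform in $K$ and $T$ holds exactly when $\kappa<3+2\sqrt2$. For convex $\ell$-smooth objectives and a small step size $\eta$, the growth exponent per outer iteration is $\Theta(\eta\ell T^{1/3})$. For nonconvex Lipschitz objectives, step sizes $c_0/(\ell k)$ and $K\le m$, the worst-case uniform argument stability is $\Theta(K^{\nu/(1+\nu)}/m)$ with $\nu=c_0\sqrt{1+T^2}$.

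## 1 Introduction

We study how well first-order methods generalize on the stochastic bilevel optimization (SBO) problem

$$
\min_{x\in\mathbb R^{d_1}}\ \mathbb E_\xi\, f(x,y^*(x);\xi)\qquad\text{s.t.}\qquad y^*(x)\in\arg\min_{y\in\mathbb R^{d_2}}\mathbb E_\zeta\, g(x,y;\zeta).\tag{1}
$$

The outer loss $f$ is evaluated on validation data and the inner loss $g$ on training data. Hyperparameter optimization and meta learning are standard examples.

Algorithmic stability bounds the generalization gap by the effect of replacing one sample [Bousquet and Elisseeff, 2002]. Hardt et al. [2016] applied it to SGD, and Lei and Ying [2020] introduced the on-average argument stability used here. For single-level SGD, Zhang et al. [2021] studied the tightness of such bounds.

In the bilevel setting, Bao et al. [2021] treated unrolled differentiation with a restarted inner loop, and Chen et al. [2024] treated implicit differentiation. Wang et al. [2024] proved lower bounds for hypergradient methods of these two types. For SSGD and TSGD, which carry the inner variable from one round to the next, Ding et al. [2022] gave uniform bounds and Zhang et al. [2024] gave on-average bounds. In both papers the bound for convex TSGD contains $2^{K/2}$, however small the steps are. Similar factors appear in the minimax extension of Zhang and Yuan [2026]. Zhang et al. [2024] also ask whether their step-size restrictions can be relaxed, particularly under strong convexity.

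This paper answers that question and identifies the correct rates.

- First, we bound on-average stability by a weighted sum of validation-gradient noise levels, for arbitrary step sizes (Theorem 1). Each weight is the smallest possible, both for $l_1$ stability and for the generalization gap (Theorem 2).
- Second, we evaluate the weights in the strongly convex (SC-SC), convex (C-C) and nonconvex (NC-NC) settings (Theorems 3 and 4).
- Third, we give two-dimensional instances that exhibit the resulting threshold and growth exponents (Theorems 5 and 6).

Our results differ from Theorems 2 and 3 of Zhang et al. [2024], the closest work, in three respects.

- *Step sizes.* The general bound has no restriction. The explicit convex and strongly convex bounds need only the usual single-level upper limit.
- *Analysis technique.* We track the distances in $x$ and in $y$ separately, as Ding et al. [2022] did in the NC-SC case. The new ingredient is a nonlinear comparison map for this pair that loses nothing in the worst case.
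- *Assumptions.* The general bound needs no Lipschitz condition. The additive term $T^2L_g^2$ in the earlier bounds disappears.

## 2 Problem Formulation

Write $w=(x,y)$. Let $S=(\xi_1,\dots,\xi_m)$ be an i.i.d. validation set, independent of the training set. Put $R(w)=\mathbb E_\xi f(w;\xi)$ and $R_S(w)=\frac1m\sum_i f(w;\xi_i)$. For an algorithm with output $A(S)$, the generalization gap is

$$
\mathrm{gap}=\mathbb E\,[R(A(S))-R_S(A(S))].
$$

We assume that the risks are integrable.

Both algorithms are built from the *elementary step* with step sizes $(\eta,\gamma)$:

$$
(x,y)\ \mapsto\ \big(x-\eta\nabla_xf(x,y;\xi),\ \ y-\gamma\nabla_yg(x,y;\zeta)\big).\tag{2}
$$

The gradients are partial gradients. Each step draws $\xi$ and $\zeta$ uniformly and independently from the two data sets. Starting from a fixed point, the algorithms run rounds $k=0,\dots,K-1$ with deterministic positive step sizes and return the last iterate.

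- **SSGD.** Round $k$ is the single step $(\eta_k,\gamma_{k,0})$. Here $T=1$.
- **TSGD.** Round $k$ consists of the steps $(0,\gamma_{k,0}),\dots,(0,\gamma_{k,T-1}),(\eta_k,0)$.

Let $i_k$ be the validation index drawn in round $k$, and let $\hat w_k$ be the point at which its gradient is evaluated. Put $\bar\gamma_k=\sum_t\gamma_{k,t}$.

**Definition 1 (Argument stability).** Let $S^{(i)}$ be $S$ with $\xi_i$ replaced by an independent copy $\tilde\xi_i$. Following Lei and Ying [2020], the $l_p$ on-average argument stability is

$$
\beta_p=\Big(\frac1m\sum_{i=1}^m\mathbb E\|A(S)-A(S^{(i)})\|^p\Big)^{1/p},\qquad p=1,2.
$$

The two runs share the training set and all sampled indices. The uniform argument stability $\beta_{\rm u}\ge\beta_1$ is the supremum of $\mathbb E_A\|A(S)-A(S')\|$ over all training sets and all $S,S'$ differing in one sample.

**Definition 2 (Curvature class).** For $-\ell\le\mu<\ell$, let $\mathcal F(\mu,\ell)$ be the set of differentiable $h$ such that $h-\frac\mu2\|\cdot\|^2$ and $\frac\ell2\|\cdot\|^2-h$ are convex.

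These functions are $\ell$-smooth. The choices $\mu>0$, $\mu=0$ and $\mu=-\ell$ give the strongly convex (SC), convex (C) and general smooth (NC) functions.

**Assumption 1.** As functions of $(x,y)$, $f(\cdot;\xi)\in\mathcal F(\mu_f,\ell_f)$ and $g(\cdot;\zeta)\in\mathcal F(\mu_g,\ell_g)$ for all $\xi,\zeta$.

**Assumption 2.** The functions $f(\cdot;\xi)$ and $g(\cdot;\zeta)$ are $L_f$-Lipschitz and $L_g$-Lipschitz, respectively.

Assumption 1 holds throughout. Assumption 2 is used only where stated. Define

$$
c_f=\frac{\ell_f+\mu_f}2,\qquad r_f=\frac{\ell_f-\mu_f}2,\qquad q_f=\frac{r_f}{c_f}\in(0,\infty],
$$

define $c_g,r_g,q_g$ in the same way, and put $q=(q_f^2+q_g^2)^{1/2}$. We call the steps *moderate* if $\eta_kc_f\le1$ and $\gamma_{k,t}c_g\le1$ for all $k,t$. This is the usual limit $2/(\ell+\mu)$ at each level, and it is no restriction in the NC-NC setting.

## 3 Quantitative Relationship between Generalization, Stability and Gains

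We first recall the link between stability and generalization [Lei and Ying, 2020; Zhang et al., 2024, Theorem 1]. We allow a data-independent term $\phi$, such as a ridge penalty, because a strongly convex function cannot be globally Lipschitz.

**Lemma 1.** (I) If $f(\cdot;\xi)-\phi$ is $\Gamma$-Lipschitz for all $\xi$, then $|\mathrm{gap}|\le\Gamma\beta_1$.

(II) If $f\ge0$, then $\mathrm{gap}\le\sqrt{2\ell_f\,\mathbb ER_S(A(S))}\;\beta_2+\frac{\ell_f}2\beta_2^2$.

**Definition 3 (Gains).** The *comparison map* of an elementary step acts on $[0,\infty)^2$ by

$$
M_{\eta,\gamma}(u,v)=\big(|1-\eta c_f|\,u+\eta r_f\rho,\ \ |1-\gamma c_g|\,v+\gamma r_g\rho\big),\qquad\rho=\sqrt{u^2+v^2}.\tag{3}
$$

For $k<n\le K$, apply the comparison maps of rounds $k+1,\dots,n-1$ in order to $(1,0)$, and let $G_{k,n}$ be the norm of the result. Put $G_k=G_{k,K}$ and $\Sigma=\sum_{k<K}\eta_kG_k$.

The noise in round $k$ is measured by

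$$
\delta_k=\|\nabla_xf(\hat w_k;\xi_1)-\nabla_xf(\hat w_k;\tilde\xi_1)\|,\qquad\sigma_{p,k}=(\mathbb E\delta_k^p)^{1/p}.
$$

**Theorem 1.** Let $A$ be SSGD or TSGD with arbitrary step sizes.

(I) We have

$$
\beta_1\le U_1:=\frac1m\sum_k\eta_kG_k\sigma_{1,k},\qquad
\beta_2\le U_2:=\Big(\frac1m\sum_k\eta_k^2G_k^2\sigma_{2,k}^2\Big)^{1/2}+\frac1m\sum_k\eta_kG_k\sigma_{2,k}.
$$

(II) If $f\ge0$, then $\sigma_{p,k}^2\le4\ell_f\,\mathbb E[R_S(\hat w_k)+R(\hat w_k)]$. If also $\mu_f\le0$, then (I) holds with $\sigma_{p,k}$ replaced by $\sqrt{8\ell_f\,\mathbb ER_S(\hat w_k)}$.

(III) Under Assumption 2,

$$
\beta_{\rm u}\le\frac2m\sum_k\ \min_{k<n\le K}\Big\{L_f\eta_kG_{k,n}+\sum_{j=n}^{K-1}\sqrt{L_f^2\eta_j^2+L_g^2\bar\gamma_j^2}\Big\}.
$$

Under the hypothesis of Lemma 1(I) we have $\delta_k\le2\Gamma$, and therefore

$$
|\mathrm{gap}|\le\Gamma U_1\le2\Gamma^2\Sigma/m.\tag{4}
$$

**Theorem 2.** Fix the algorithm, $K$, $T$, $m$, the step sizes, the curvature parameters and $\varepsilon\in(0,1)$. Let $s_0,\dots,s_{K-1}\in[0,1]$, with $n_s\ge1$ of them nonzero. There is an instance with $f\ge0$, with $\sigma_{1,k}$ a positive multiple of $s_k$, and with a constant $\Gamma>0$ as in Lemma 1(I), such that

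$$
\beta_1\ge\frac{(1-\varepsilon)U_1}{\sqrt{1+(n_s-1)/m}},\qquad
\beta_2\ge\frac{(1-\varepsilon)U_2}{1+\sqrt{n_s/m}},\qquad
\mathrm{gap}\ge\frac{(1-\varepsilon)\Gamma U_1}{\sqrt{n_s}}.
$$

If $\mu_f,\mu_g\le0$, the instance can be taken to satisfy Assumption 2.

**Remark 1.** Suppose that $\beta_1\le\frac1m\sum_kW_k\sigma_{1,k}$, or that $\mathrm{gap}\le\frac\Gamma m\sum_kW_k\sigma_{1,k}$, on the whole class. Taking $n_s=1$ gives $W_k\ge\eta_kG_k$ for every $k$. Moreover, when $K\le m$, both bounds in Theorem 1(I) are tight within a factor of 2 for every noise profile.

**Remark 2.** The Lipschitz constants in Theorem 2 may be much larger than the noise. This is unavoidable. Theorem 1(III) with $n=k+1$ gives $\beta_{\rm u}=O(K^2T/m)$ for bounded steps and fixed $L_f,L_g$, so exponential growth must eventually saturate in that class.

## 4 Stability Analysis for Stochastic Bilevel Optimization

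It remains to estimate the gains. Table 1 summarizes the outcome for TSGD.

| Setting | Zhang et al. [2024] | Ding et al. [2022] | Upper bound here | Lower bound here |
|---|---|---|---|---|
| SC-SC, $q<1$ | $K$ (restricted steps) | $(1+\eta(T\ell-\mu_g))^K$ | $1/(1-q^2)$ | Remark 4 |
| SC-SC, $q=1$ | – | as above | $K$ | $K$ |
| SC-SC, $q>1$ | – | as above | $(1+\lambda_\infty)^K$ | $(1+\lambda)^K$ |
| C-C | $2^{K/2}/K$ (restricted steps) | $(2+2\eta^2\ell^2T^2)^{K/2}$ | $K^{3/2}e^{\omega K}$ | $(1+\lambda)^K$, $\lambda\ge\omega/2$ |
| NC-NC | $2^{K/2}K^{CT^{C'}}$ | – | $K^\nu$ | $K^\nu$ |
| NC-NC, fixed $L_f,L_g$ | as above | Remark 7 | $K^{\nu/(1+\nu)}$ | $K^{\nu/(1+\nu)}$ (for $\beta_{\rm u}$, $K\le m$) |

*Table 1: Dependence on $K$ of $m$ times the $l_1$ or uniform argument stability. Our SC-SC and C-C entries are shown for constant moderate steps, and the NC-NC entries for steps $c_0/(\ell(k+1))$. The rates $\lambda,\lambda_\infty,\omega$ are defined in Section 5.*

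### 4.1 Stability and Generalization of SSGD

When both levels have the same parameters, the gains have a closed form up to a factor of $\sqrt2$.

**Theorem 3.** Let both levels have curvature parameters $(\mu,\ell)$, and run SSGD with $\gamma_{k,0}=\eta_k$. Put $\theta_j=|1-\eta_j(\ell+\mu)/2|+\eta_j(\ell-\mu)/\sqrt2$. Then

$$
\frac1{\sqrt2}\prod_{k<j<K}\theta_j\ \le\ G_k\ \le\ \prod_{k<j<K}\theta_j .
$$

**Remark 3.** For moderate steps, $\theta_j<1$ exactly when $\ell<(3+2\sqrt2)\mu$. In the C-C setting, take the step $c_1\ln K/(\sqrt2K\ell)$ of Zhang et al. [2024, Theorem 2(II)], which is moderate for large $K$. Then $\Sigma\le5K^{(2-\sqrt2)c_1/4}/\ell$. This replaces their $K^{c_1}\ln K$ by $O(K^{0.147c_1})$.

### 4.2 Stability and Generalization of TSGD

The next theorem allows different parameters at the two levels. It also holds for SSGD.

**Theorem 4.** (I) Let $\mu_g>0$, put $p_g=\sqrt{1-q_g^2}$, and let the steps be moderate. Then

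$$
G_k\le\frac1{p_g}\prod_{k<j<K}\max\Big\{1,\ 1+\eta_j\Big(\frac{r_f}{p_g}-c_f\Big)\Big\}.\tag{5}
$$

In particular, $G_k\le1/p_g$ if $q\le1$. If $q<1$, then for all $K$ and $T$,

$$
\Sigma\le\frac8{(\ell_f+\mu_f)(1-q^2)}.\tag{6}
$$

(II) In the C-C setting with moderate steps, put $X_k=\frac{\ell_f}2\sum_{k<j<K}\eta_j$ and $Y_k=\frac{\ell_g}2\sum_{k<j<K}\bar\gamma_j$. Then

$$
G_k\le\sqrt{1+Y_k}\ \exp\Big[\big(\tfrac12X_kY_k\min\{X_k,Y_k\}\big)^{1/3}\Big].\tag{7}
$$

(III) In the NC-NC setting,

$$
G_{k,n}\le\exp\sum_{k<j<n}\Big(\sqrt{\ell_f^2\eta_j^2+\ell_g^2\bar\gamma_j^2}+\tfrac12\ell_f^2\eta_j^2\Big).\tag{8}
$$

Suppose further that $\eta_k,\gamma_{k,t}\le c_0/(\ell(k+1))$, where $\ell=\max\{\ell_f,\ell_g\}$. Put $\nu=c_0\sqrt{1+T^2}$. Then $\Sigma\le(1+c_0)e^{c_0^2/2}K^\nu/\ell$, and under Assumption 2,

$$
\beta_1\le\beta_{\rm u}\le\frac{4(1+2c_0)e^{c_0^2/2}\sqrt{L_f^2+T^2L_g^2}}{\ell\,m}\ K^{\nu/(1+\nu)}.\tag{9}
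$$

**Remark 4.** For $q<1$ and bounded noise, part (I) gives $\beta_1=O(1/m)$ and $\beta_2^2=O(\max_k\eta_k/m+1/m^2)$, uniformly in $K$ and $T$. For equal condition numbers $\kappa$, the condition $q<1$ reads $\kappa<3+2\sqrt2$.

By comparison, when $c_1\ln T<K$, the window in Zhang et al. [2024, Theorem 3(I)] contains a positive step only if $\mu_f>T(\ell-\mu_g)$. That condition implies $q<1$, and it forces the inner condition number to tend to 1 as $T$ grows.

The constant in (6) is tight within a factor of 4. Indeed, SSGD with steps $1/c_f$ and $1/c_g$ has $G_k=q^{K-1-k}$, so $\Sigma\to1/(c_f(1-q))$.

The inequality $q<1$ is a small-gain condition; see Sharma [2025] for blockwise conditions of this kind in games. The same inequality appears in the classical criterion for positivity of a product of positive operators [Gustafson, 1968].

**Remark 5.** Take the C-C steps of Zhang et al. [2024, Theorem 3(II)], which are at most $c_2\ln T/(\sqrt{1+T^2}K\ell)$, with $T\ge2$ and $K\ge c_2$. The exponent in (7) is then at most $c_2/4$, and $\Sigma=O(T^{-1}\ln^{3/2}T)$. Their bound is of order $2^{K/2}T^{c_2}\ln T/K$, while ours does not depend on $K$.

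In the NC-NC setting, (9) replaces their exponential bound by a sublinear one under the same assumptions. In the NC-SC setting, (5) does not depend on $T$.

## 5 Evaluations on Explicit Instances

We test the rates on instances whose gap can be computed exactly. Let $d_1=d_2=1$, let $\xi$ be uniform on $\{\pm1\}$, and start at the origin. For a unit vector $z_*=(u_*,v_*)$ with positive entries, set

$$
N_f=\begin{pmatrix}u_*&v_*\\v_*&-u_*\end{pmatrix},\qquad N_g=\begin{pmatrix}-v_*&u_*\\u_*&v_*\end{pmatrix},
$$

$$
f(w;\xi)=\tfrac12w^\top(c_fI-r_fN_f)w-\xi(x+y),\qquad g(w)=\tfrac12w^\top(c_gI-r_gN_g)w.\tag{10}
$$

Both $N_f$ and $N_g$ have eigenvalues $\pm1$, so Assumption 1 holds. Here $\sigma_{1,k}=1$ and $\Gamma=\sqrt2$, so $\mathrm{gap}\le\sqrt2\beta_1\le\sqrt2\,\Sigma/m$. Appendix D shows how to make $f$ nonnegative, and both losses Lipschitz when $\mu_f,\mu_g\le0$, without changing the run or the gap.

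For constant steps $(\eta,\gamma)$ and $q\ge1$, let $\lambda\ge0$ be the unique solution of

$$
\Big(\frac{\eta r_f}{\lambda+\eta c_f}\Big)^2+\Big(\frac{T\gamma r_g}{\lambda+T\gamma c_g}\Big)^2=1.\tag{11}
$$

It is positive exactly when $q>1$.

**Theorem 5.** For SSGD and TSGD, each of the following holds on (10) for a suitable $z_*$ and all $K,m$. The constants $C>0$ do not depend on $K$ or $m$.

(I) For constant moderate steps and $q\ge1$, we have $\mathrm{gap}\ge\frac Cm\sum_{n<K}(1+\lambda)^n$.

(II) In the C-C setting with constant moderate steps, put $a=\eta\ell_f/2$, $B=T\gamma\ell_g/2$ and $\omega=(\frac12aB\min\{a,B\})^{1/3}$. Then

$$
\frac\eta{e^2m}\sum_{n<K}(1+\lambda)^{n-2}\ \le\ \mathrm{gap}\ \le\ \frac{\sqrt2\,\eta}m\sum_{n<K}\sqrt{1+nB}\;e^{\omega n}.
$$

Moreover $\omega/2\le\lambda\le\omega$, and $\lambda/\omega\to1$ as $a/B$ tends to $0$ or $\infty$.

(III) In the NC-NC setting with $\ell_f=\ell_g=\ell$ and $\eta_k=\gamma_{k,t}=c_0/(\ell(k+1))$, we have $\mathrm{gap}\ge CK^\nu/m$.

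**Remark 6.** Theorems 4(I) and 5(I) give a trichotomy in the SC-SC setting, for every $T$ and all constant moderate steps. With $\Gamma$ fixed, the worst-case value of $m\cdot\mathrm{gap}$ is bounded in $K$ if $q<1$, linear if $q=1$, and exponential if $q>1$. In the last case the iterates on (10) diverge, so no constant moderate step size repairs the method.

For $q>1$ and $\mu_g>0$, (11) gives $\lambda\to\lambda_\infty:=\eta(r_f/p_g-c_f)$ as $T\to\infty$. This matches (5).

In the C-C setting with equal steps and equal smoothness constants, $\omega=\eta\ell(T/16)^{1/3}$. The worst-case growth exponent is $\Theta(\omega)$ whenever $\omega\le1$, and the constant $\frac12$ in (7) is optimal.

The last result keeps the Lipschitz constants fixed as $K$ grows.

**Theorem 6.** Fix $\ell,c_0,T$ and use the steps of Theorem 5(III). There are $\ell$-smooth Lipschitz losses $f,g$ with values in $[0,1]$, and a constant $C>0$, all independent of $K$ and $m$, such that

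$$
\beta_{\rm u}\ge CK^{\nu/(1+\nu)}/m
$$

for all sufficiently large $K$ and all $m\ge K$.

**Remark 7.** In our normalization, Ding et al. [2022, Theorems 2(c) and 3(c)] state that $\beta_{\rm u}=O(K^{c_0T/(1+c_0T)}/m)$. Since $\nu>c_0T$, Theorem 6 shows that this exponent cannot hold for the updates (2). The correct exponent is the one in (9).

## 6 Conclusion

The worst-case stability of SSGD and TSGD is determined by the recursion (3). It gives optimal weights for every step-size schedule, an exact threshold under strong convexity, a cube-root growth law under convexity, and exact exponents without convexity.

Two questions remain. For $K\gg m$ and a general noise profile, Theorem 2 leaves a factor of order $\sqrt{K/m}$ between the stability bounds. For fixed Lipschitz constants, we proved sharpness only for $\beta_{\rm u}$ in the NC-NC setting. Hypergradient methods are outside the scope of this analysis.

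## Appendix A. Proofs of Lemma 1 and Theorem 1

By symmetry, it suffices to replace the first sample. Inequalities between vectors are coordinatewise.

**Proof of Lemma 1.** Exchanging $\xi_1$ and $\tilde\xi_1$ gives

$$
\mathrm{gap}=\mathbb E[f(A(S^{(1)});\xi_1)-f(A(S);\xi_1)].
$$

Subtracting $\phi$ from $f$ does not change $R-R_S$, which proves (I). For (II), apply smoothness, Cauchy–Schwarz, and the inequality $\|\nabla f\|^2\le2\ell_ff$ for nonnegative smooth $f$. ∎

**One step.** If $h\in\mathcal F(\mu,\ell)$, then $h_0=h-\frac\mu2\|\cdot\|^2$ is convex and $(\ell-\mu)$-smooth. By cocoercivity [Nesterov, 2004, Theorem 2.1.5],

$$
\|\nabla h_0(w)-\nabla h_0(w')\|^2\le(\ell-\mu)\langle\nabla h_0(w)-\nabla h_0(w'),w-w'\rangle.
$$

Completing the square, with $c=(\ell+\mu)/2$ and $r=(\ell-\mu)/2$, gives

$$
\|\nabla h(w)-\nabla h(w')-c(w-w')\|\le r\|w-w'\|.
$$

Apply this to the $x$-block for $f$ and the $y$-block for $g$. If two points take step (2) with the same samples, their distance vector $z=(\|x-x'\|,\|y-y'\|)$ satisfies

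$$
z^+\le M_{\eta,\gamma}(z).\tag{12}
$$

The map $M_{\eta,\gamma}$ is monotone, positively homogeneous and subadditive.

**Proof of Theorem 1(I).** We use the standard telescoping over hybrid runs. Let $A_k$ be the output when rounds before $k$ read $S$ and the remaining rounds read $S^{(1)}$. Then $A_K=A(S)$ and $A_0=A(S^{(1)})$. Put $I_k=\mathbf 1\{i_k=1\}$.

The runs defining $A_k$ and $A_{k+1}$ both reach $\hat w_k$. After round $k$ their distance vector is $(\eta_kI_k\delta_k,0)$, and afterwards they use the same samples. By (12), $\|A_{k+1}-A_k\|\le\eta_kG_kI_k\delta_k$. Hence

$$
\|A(S)-A(S^{(1)})\|\le\sum_k\eta_kG_kI_k\delta_k.\tag{13}
$$

The variable $I_k$ has mean $1/m$. It is independent of the data, of $\tilde\xi_1$ and of all earlier draws, which together determine $\delta_k$. This gives the bound on $\beta_1$.

For $\beta_2$, write $I_k=(I_k-\frac1m)+\frac1m$. The terms $(I_k-\frac1m)\delta_k$ are martingale differences with second moments at most $\sigma_{2,k}^2/m$. Orthogonality and Minkowski's inequality give $U_2$.

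**Proof of (II).** The first claim follows from $\delta_k^2\le4\ell_f[f(\hat w_k;\xi_1)+f(\hat w_k;\tilde\xi_1)]$.

For the second, compare the runs on $S$ and $S^{(1)}$ directly, and set

$$
\delta_k'=\|\nabla_xf(\hat w_k;\xi_1)\|+\|\nabla_xf(\hat w_k^{(1)};\tilde\xi_1)\|.
$$

When $I_k=1$, the outer step increases the $x$-distance by at most $\eta_k\delta_k'$. Since $\mu_f\le0$ gives $r_f\ge c_f$, the first coordinate of $M(u,v)$ is at least $u$. Thus the outer step always satisfies $z^+\le M(z)+\eta_kI_k\delta_k'(1,0)$.

Monotonicity and subadditivity now give (13) with $\delta_k'$ in place of $\delta_k$. By symmetry, $\mathbb E\delta_k'^2\le8\ell_f\mathbb ER_S(\hat w_k)$. The proof of (I) then applies.

**Proof of (III).** Use the same hybrids for any fixed neighboring sets. If $I_k=0$, then $A_k=A_{k+1}$. Otherwise the two runs are within $2L_f\eta_kG_{k,n}$ after round $n-1$. In each later round $j$, each run moves by at most $(L_f^2\eta_j^2+L_g^2\bar\gamma_j^2)^{1/2}$. Minimize over $n$, sum over $k$, and take expectations. ∎

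## Appendix B. Proof of Theorem 2

We prescribe the Hessians near a reference trajectory so that (12) is nearly an equality at every step.

**Reference trajectory.** Take $d_1=d_2=K$, with coordinates indexed by $0,\dots,K-1$, and start from $x_0\ne0$, $y_0\ne0$. Choose $c_f',r_f'>0$ with $|c_f'-c_f|+r_f'<r_f$, and likewise for $g$. Let $G_k'$ be the gains with these primed parameters. By continuity, they can be made arbitrarily close to $G_k$.

Run the algorithm on $\frac{c_f'}2\|w\|^2$ and $\frac{c_g'}2\|w\|^2$. Denote the outer query points by $\bar w_0,\dots,\bar w_{K-1}$, the output by $\bar w_K$, and the inner query points by $\bar w_{k,t}$.

The $x$-part of $\bar w_k$ is $\prod_{j<k}(1-\eta_jc_f')\,x_0$. These products are polynomials in $c_f'$ of different degrees. After excluding finitely many values of $c_f'$, the points $\bar w_k$ are therefore distinct. The same argument with $y$-parts applies to the $\bar w_{k,t}$. Choose $\varrho>0$ so that, within each of these two families, the closed balls of radius $\varrho$ are disjoint.

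**Local Hessians.** Call the span of the $k$-th $x$-coordinate and the $k$-th $y$-coordinate *plane $k$*. Let $e_k$ be its unit $x$-vector. To each outer or inner query we attach a symmetric matrix $H_k$ or $H_{k,t}$, block diagonal over the planes. Writing $H^f,H^g$ for the matrices of a given step, consider the linear recursion

$$
d_x^+=(1-\eta c_f')d_x-\eta r_f'(H^fd)_x,\qquad d_y^+=(1-\gamma c_g')d_y-\gamma r_g'(H^gd)_y.\tag{14}
$$

In plane $k$, use zero blocks through round $k$. Then start from $d=e_k$ and choose the later blocks inductively.

Any two vectors of equal length are related by a symmetric orthogonal matrix. So we can choose the block of $H^f$ with $(H^fd)_x=\pm\|d\|$, taking the sign for which the two terms of $d_x^+$ reinforce each other. Choose the block of $H^g$ in the same way for $d_y^+$.

With these choices, $(|d_x|,|d_y|)$ follows the primed comparison map exactly. The final vector $Z_k$ lies in plane $k$ and has norm $G_k'$. All the matrices have norm at most 1.

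**Gluing.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $\tau\ge1$, put $\Xi(d)=\chi(\tau^{-1}\ln(\|d\|/\varrho))$ and $\Xi(0)=1$. Then $\Xi=1$ for $\|d\|\le\varrho e^{-\tau}$, $\Xi=0$ for $\|d\|\ge\varrho$, and

$$
\|d\|\,\|\nabla\Xi(d)\|+\|d\|^2\|\nabla^2\Xi(d)\|=O(1/\tau)
$$

uniformly in $d$. Define $Q_H(d)=\frac12\Xi(d)\langle d,Hd\rangle$ and $P_b(d)=\Xi(d)\langle b,d\rangle$. For $\|H\|,\|b\|\le1$, the product rule gives $\|\nabla^2Q_H\|,\|\nabla P_b\|\le1+O(1/\tau)$.

Let $b_k=s_ke_k$ for $k<K$, and let $b_K$ be the unit vector along $\sum_k\eta_ks_kZ_k$. Put $h(w)=\sum_{k\le K}P_{b_k}(w-\bar w_k)$. With $\xi$ uniform on $\{\pm1\}$, define

$$
f(w;\xi)=C+\frac{c_f'}2\|w\|^2+r_f'\sum_{k<K}Q_{H_k}(w-\bar w_k)-\sigma\xi h(w),
$$

$$
g(w)=\frac{c_g'}2\|w\|^2+r_g'\sum_{k,t}Q_{H_{k,t}}(w-\bar w_{k,t}).
$$

The supports within each sum are disjoint. Taking $\tau$ large and then $\sigma>0$ small gives $\|\nabla^2f-c_fI\|\le r_f$ and $\|\nabla^2g-c_gI\|\le r_g$. Thus Assumption 1 holds. A large $C$ makes $f\ge0$, and Lemma 1(I) applies with $\Gamma=\sigma(1+O(1/\tau))$.

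If $\mu_f,\mu_g\le0$, choose a ball of radius $D$ about the origin containing all the supports. Outside it, replace $\frac12\|w\|^2$ by $D\|w\|-D^2/2$. The gradients stay continuous, and the Hessian eigenvalues outside lie in $[0,c_f']$ and $[0,c_g']$. Both assumptions then hold.

**Evaluation.** Within distance $\varrho e^{-\tau}$ of the reference points, the deviation from the reference run obeys (14), with the additional input $\sigma\eta_ks_k\xi_{i_k}e_k$ in round $k$. Solutions of this finite linear recursion are $O(\sigma)$, uniformly in the signs. For small $\sigma$, every run therefore stays in these neighborhoods, and

$$
A(S)=\bar w_K+\sigma\sum_k\eta_ks_k\xi_{i_k}Z_k,\qquad\delta_k=\sigma s_k|\xi_1-\tilde\xi_1|.
$$

In particular $\sigma_{1,k}=\sigma s_k$ and $\sigma_{2,k}=\sqrt2\sigma s_k$. Put $t_k=\eta_ks_kG_k'$. Since the $Z_k$ are orthogonal,

$$
\|A(S)-A(S^{(1)})\|=\sigma|\xi_1-\tilde\xi_1|\Big(\sum_kI_kt_k^2\Big)^{1/2}.
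$$

Hence $\beta_2^2=\frac{2\sigma^2}m\sum_kt_k^2$.

For $\beta_1$, let $N=\sum_{k:s_k>0}I_k$. Cauchy–Schwarz and Jensen's inequality give

$$
\beta_1\ge\frac\sigma m\sum_{k:s_k>0}t_k\,\mathbb E[N^{-1/2}\mid I_k=1]\ge\frac{\sigma\sum_kt_k}{m\sqrt{1+(n_s-1)/m}}.
$$

Finally, let $\bar\xi=\frac1m\sum_i\xi_i$. Then $R-R_S=\sigma\bar\xi h$ and $\mathbb E[\bar\xi\xi_{i_k}]=1/m$, so $\mathrm{gap}=\frac{\sigma^2}m(\sum_kt_k^2)^{1/2}$.

Since $\sum_kt_k\le\sqrt{n_s}(\sum_kt_k^2)^{1/2}$, all three claims follow when $G_k'$ is close enough to $G_k$ and $\tau$ is large enough. ∎

## Appendix C. Proofs of Theorems 3 and 4

An *orbit* is a sequence $z=(u,v)$ obtained from $(1,0)$ by comparison maps. We write $\rho=\|z\|$.

**Proof of Theorem 3.** Here $z^+=|1-\eta_jc_f|z+\eta_jr_f\rho\,(1,1)$. The triangle inequality gives $\rho^+\le\theta_j\rho$. Since $\sqrt2\rho\ge u+v$, we also have $u^++v^+\ge\theta_j(u+v)$. Iterate both inequalities and use $\rho\ge(u+v)/\sqrt2$ at the end. ∎

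**Proof of Theorem 4(I).** Let $N=\max\{u/p_g,v/q_g\}$, so that $\rho\le N$. Then

$$
v^+\le q_gN,\qquad u^+\le\big((1-\eta c_f)p_g+\eta r_f\big)N.
$$

Initially $N=1/p_g$, which proves (5). If $q\le1$, then $q_f\le p_g$ and every factor in the product equals 1.

Now let $q<1$, which forces $\mu_f>0$. Put $p_f=\sqrt{1-q_f^2}$, so that $q_f<p_g$ and $q_g<p_f$. With $a=\eta c_f$ and $b=\gamma c_g$ in $[0,1]$,

$$
u^+=(1-a)u+aq_f\rho,\qquad v^+=(1-b)v+bq_g\rho.
$$

Define the unit vectors $z_f=(q_f,p_f)$ and $z_g=(p_g,q_g)$. Put $\alpha=\max\{0,u-p_gv/q_g\}$, which vanishes exactly when $v\ge q_g\rho$.

*Step 1: along every orbit, $u\ge q_f\rho$ and $\alpha^+\le(1-\eta\mu_f)\alpha$.* The first inequality holds initially. Assume that it holds before a step.

If $\alpha=0$, then $u^+\in[q_f\rho,u]$ and $v^+\in[q_g\rho,v]$. Hence $\rho^+\le\rho$, and so $u^+\ge q_f\rho^+$ and $\alpha^+=0$.

If $\alpha>0$, then $u^+\ge q_f\rho$ and $v\le v^+\le q_g\rho\le p_f\rho$. Thus $p_fu^+\ge q_fv^+$, which is equivalent to $u^+\ge q_f\rho^+$. Write $z=\alpha(1,0)+sz_g$ with $s=v/q_g$. Then $\rho\le\alpha+s$, and

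$$
u^+-\frac{p_g}{q_g}v^+\le(1-a)(\alpha+p_gs)+aq_f(\alpha+s)-p_gs\le\big(1-a(1-q_f)\big)\alpha.
$$

Since $a(1-q_f)=\eta\mu_f\le1$, Step 1 follows.

*Step 2: a linear bound on the norm.* Define

$$
\Lambda(z)=\frac{\langle z_f+z_g,z\rangle}{1+\langle z_f,z_g\rangle}.
$$

This form has positive coefficients, and $\Lambda(z_f)=\Lambda(z_g)=1$. Its first coefficient satisfies $q_f\le(q_f+p_g)/2\le\Lambda_1\le1$. The last inequality follows from $(1-q_f)(1-p_g)+p_fq_g\ge0$.

If $\alpha=0$, Step 1 shows that $z$ is a nonnegative combination of $z_f$ and $z_g$, so $\rho\le\Lambda(z)$. If $\alpha>0$, then $\rho\le\alpha+s=\Lambda(z)+(1-\Lambda_1)\alpha$. In both cases,

$$
\rho\le\Lambda(z)+(1-q_f)\alpha.\tag{15}
$$

*Step 3: summing the orbits.* At the end of each round $k$, start an orbit with weight $\eta_k$. Let $U,V,P,E$ be the weighted sums of $u,v,\rho,\alpha$ over the orbits started so far. They are initially zero, and the final value of $P$ is $\Sigma$. Each elementary step gives

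$$
U^+=(1-a)U+a\Big(q_fP+\frac1{c_f}\Big),\qquad V^+=(1-b)V+bq_gP,\qquad E^+\le(1-\eta\mu_f)E+\eta.
$$

Let $\bar P$ be the maximum of $P$ during the run. By induction, $U\le q_f\bar P+1/c_f$, $V\le q_g\bar P$ and $E\le1/\mu_f$. Summing (15) and using $(1-q_f)/\mu_f=1/c_f$ gives

$$
\bar P\le\Lambda(q_f,q_g)\bar P+2/c_f.
$$

Finally, $1-\Lambda(q_f,q_g)=\Lambda_1(p_g-q_f)\ge(1-q^2)/2$. This proves (6).

**Proof of Theorem 4(II).** The case $k=K-1$ is immediate, so let $X=X_k>0$ and $Y=Y_k>0$. With $a=\eta\ell_f/2$ and $b=\gamma\ell_g/2$ in $[0,1]$, we have $u^+=(1-a)u+a\rho$ and $v^+=(1-b)v+b\rho$. From $\rho\le u+v$ and convexity of the square, we obtain

$$
u^+\le u+av,\qquad(v^+)^2\le v^2+bu^2,\tag{16}
$$

$$
(u^+)^2\le u^2+av^2,\qquad v^+\le v+bu.\tag{17}
$$

Since $u$ is nondecreasing, (16) gives $v_{\rm end}^2\le Yu_{\rm end}^2$. Hence $G_k\le\sqrt{1+Y}\,u_{\rm end}$.

Put $t=X/Y$ and $W=u^3+tv^3$, which initially equals 1. With $\varkappa=2^{2/3}/3$, the AM–GM inequality gives

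$$
u^2v\le\varkappa t^{-1/3}W,\qquad uv^2\le\varkappa t^{-2/3}W.
$$

By (16), $z^+$ is dominated by the endpoint of the following path from $z$. First let $du/ds=v$ for time $a$, with $v$ fixed. Then let $d(v^2)/ds=u^2$ for time $b$, with $u$ fixed. On these two pieces, $dW/ds$ equals $3u^2v$ and $\frac32tu^2v$. Since $W$ is increasing in each coordinate, summing over all steps gives

$$
3\ln u_{\rm end}\le\ln W_{\rm end}\le\varkappa t^{-1/3}\big(3X+\tfrac32tY\big)=3(X^2Y/2)^{1/3}.
$$

Using (17) instead, the two derivatives are $\frac32uv^2$ and $3tuv^2$. Therefore

$$
3\ln u_{\rm end}\le\varkappa t^{-2/3}\big(\tfrac32X+3tY\big)=3(XY^2/2)^{1/3}.
$$

The smaller of the two bounds gives (7).

**Proof of Theorem 4(III).** Now $u^+=u+\ell_f\eta\rho$ and $v^+=v+\ell_g\gamma\rho$. For SSGD, (8) follows from the triangle inequality.

For TSGD, fix round $j$ and put $a=\ell_f\eta_j$ and $B=\ell_g\bar\gamma_j$. Let $(\cos\varphi,\sin\varphi)$ be the direction of $z$ at the end of the inner loop. During that loop, $v/\rho$ increases to $\sin\varphi$. By convexity of the norm, each inner step satisfies

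$$
\rho^+-\rho\le\frac{v^+}{\rho^+}(v^+-v)\le\ell_g\gamma\rho\sin\varphi.
$$

The outer step multiplies $\rho^2$ by $1+2a\cos\varphi+a^2$. Thus the round increases $\ln\rho$ by at most

$$
B\sin\varphi+a\cos\varphi+a^2/2\le\sqrt{a^2+B^2}+a^2/2.
$$

This proves (8).

For the decaying steps, write $j=k+1$. Then (8) gives

$$
G_{k,n}\le e^{c_0^2/2}(n/j)^\nu.\tag{18}
$$

The bound on $\Sigma$ follows from $c_0\sum_jj^{-1-\nu}\le c_0(1+1/\nu)\le1+c_0$.

For (9), put $L=(L_f^2+T^2L_g^2)^{1/2}$ and $J=K^{\nu/(1+\nu)}$. Theorem 1(III) and (18) give

$$
\beta_{\rm u}\le\frac{2c_0Le^{c_0^2/2}}{\ell m}\sum_{j=1}^K\ \min_{j\le n\le K}\Big\{\frac{n^\nu}{j^{1+\nu}}+\ln\frac Kn\Big\}.
$$

For $j\le J$, choose $n=\lfloor j^{1+1/\nu}\rfloor$. The summand is at most $1+\ln2+(1+1/\nu)\ln(J/j)$, and $\sum_{j\le J}\ln(J/j)\le J$.

For $j>J$, choose $n=K$. These terms sum to at most $1+J/\nu$.

The whole sum is at most $(4+2/\nu)J$. Since $c_0\le\nu$, (9) follows. The division into early and late rounds adapts an idea of Hardt et al. [2016] for bounded losses. ∎

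## Appendix D. Proofs of Theorems 5 and 6

**The exact gap.** Let $\hat M$ be the map (3) with $\rho$ replaced by $\langle z_*,z\rangle$. It is linear with nonnegative entries, and $\hat Mz\le M(z)$ for $z\ge0$. For moderate steps, the algorithm on (10) applies $\hat M$ and adds $\eta_k\xi_{i_k}(1,0)$ at the end of round $k$.

Let $\hat z^k=(\hat u^k,\hat v^k)$ be the image of $(1,0)$ under the maps $\hat M$ of the rounds after $k$. Then $A(S)=\sum_k\eta_k\xi_{i_k}\hat z^k$. Since $R-R_S=\bar\xi\,(x+y)$,

$$
\mathrm{gap}=\frac1m\sum_k\eta_k(\hat u^k+\hat v^k).\tag{19}
$$

**Nonnegativity and Lipschitz continuity.** If $\mu_f>0$, adding a constant makes $f\ge0$. At a level with $\mu\le0$, diagonalize the quadratic part. For fixed $K$, all runs stay in a bounded set. Outside a sufficiently large interval, continue each univariate quadratic with second derivative $\ell$ until its outward slope is at least 2, and then continue it affinely.

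The resulting loss is Lipschitz and remains in $\mathcal F(\mu,\ell)$. It is bounded below, because the linear term has slope at most $\sqrt2$. Adding a constant makes it nonnegative, and (19) is unchanged.

**Proof of Theorem 5(I).** Let $u_*$ and $v_*$ be the two fractions in (11), and put $\theta=1+\lambda$. We claim:

> (∗) If $z\ge sz_*$ at the start of a round, then after $n$ rounds of $\hat M$ its first coordinate is at least $s\theta^nu_*$.

For SSGD this holds because $\hat Mz_*=\theta z_*$.

For TSGD, consider an inner step at $(u_*,v)$ with $v\le v_*$. Since $u_*^2+v_*v\ge v/v_*$,

$$
v^+\ge(1-\gamma c_g+\gamma r_g/v_*)v=(1+\lambda/T)v.
$$

By monotonicity, $v^+\ge(1+\lambda/T)\min\{v,v_*\}$ for every $v\ge0$. As $(1+\lambda/T)^T\ge\theta$, the inner loop takes $(u_*,v_*/\theta)$ to at least $z_*$. The outer step then gives at least $(\theta u_*,v_*)=\theta(u_*,v_*/\theta)$. Iterating proves (∗).

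One round maps $(1,0)$ to a vector with positive coordinates, which dominates a positive multiple of $z_*$. Now (∗) and (19) prove (I).

**Proof of (II).** The upper bound follows from (7). For the lower bound, use the same $z_*$, which here is $u_*=a/(a+\lambda)$, $v_*=B/(B+\lambda)$. Start from $(1,0)$, and put $n_0=\lceil1/\lambda\rceil$ and $s=\theta^{-n_0}/u_*$.

Since $a\le1$, each outer step multiplies $u$ by at least $1-a\lambda/(a+\lambda)\ge1/\theta$. Hence $u\ge su_*$ throughout the first $n_0$ rounds. During these rounds, monotonicity and the identity $B(1-v_*)=\lambda v_*$ show that each inner step satisfies

$$
v^+\ge\min\{v,sv_*\}+sv_*\lambda/T.
$$

Thus $z\ge sz_*$ after $n_0$ rounds. By (∗), $u\ge\theta^{n-2n_0}$ after $n\ge n_0$ rounds. The same bound holds for $n<n_0$, because then $u\ge\theta^{-n}$. Since $\theta^{n_0}\le e\theta$, (19) gives the lower bound.

Equation (11) is now equivalent to $\lambda^2(\lambda+2a)(\lambda+2B)=a^2B^2$. With $t=\lambda/\omega$ and $\epsilon=(\min\{a,B\}/\max\{a,B\})^{1/3}\le1$, it becomes

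$$
t^2\,(t+2^{4/3}\epsilon)\,(1+2^{-4/3}\epsilon^2t)=1.
$$

The left side increases with $t$. It is less than 1 at $t=1/2$ and at least 1 at $t=1$. Hence $t\in[1/2,1]$, and $t\to1$ as $\epsilon\to0$.

**Proof of (III).** Take $z_*=(1,T)/\sqrt{1+T^2}$. An elementary step multiplies $\langle z_*,z\rangle$ by $1+\ell(\eta u_*+\gamma v_*)$. Round $i$ therefore multiplies it by at least $1+\nu/(i+1)$. Using $\ln(1+t)\ge t-t^2/2$ for $t\ge0$, we get

$$
\hat u^k+\hat v^k\ge\|\hat z^k\|\ge u_*\prod_{i=k+2}^K\Big(1+\frac\nu i\Big)\ge C\Big(\frac K{k+1}\Big)^\nu,\tag{20}
$$

where $C>0$ depends only on $c_0$ and $T$. The term $k=0$ in (19) proves (III). ∎

**Proof of Theorem 6.** Keep $z_*$ from the preceding proof, and put $\varrho=(2\ell)^{-1/2}$. Let $\psi$ be the even $C^1$ function that equals $t^2/2$ on $[0,\varrho]$, has second derivative $-1$ on $(\varrho,2\varrho)$, and is constant afterwards. Then $0\le\psi\le\varrho^2$.

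For $N\in\{N_f,N_g\}$, with unit eigenvectors $e_\pm$ for the eigenvalues $\pm1$, define

$$
\Psi_N(w)=\ell\big(\varrho^2-\psi(\langle e_+,w\rangle)+\psi(\langle e_-,w\rangle)\big).
$$

On the ball $\|w\|\le\varrho$, this equals $\frac12-\frac\ell2w^\top Nw$. Set

$$
g=\Psi_{N_g},\qquad f(\cdot;0)=\Psi_{N_f},\qquad f(w;1)=\ell\,\psi(x-\varrho).
$$

These functions are $\ell$-smooth and Lipschitz, with values in $[0,1]$.

Let $S$ consist of zeros, let $S'$ have a single 1, and start at the origin. The run on $S$ never moves. Let $\mathcal E_k$ be the event that the differing index is drawn in round $k$ and in no other round. These events are disjoint, and for $m\ge K$ each has probability at least $1/(em)$.

Put $j=k+1$. On $\mathcal E_k$, the run on $S'$ is at $(c_0\varrho/j,0)$ after round $k$. It then follows $\hat M$ as long as it stays in the ball. The norm is nondecreasing under $\hat M$, and by (18) it is at most $c_0\varrho\,e^{c_0^2/2}K^\nu j^{-1-\nu}$.

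Let $J=K^{\nu/(1+\nu)}$ and $C_1=(c_0e^{c_0^2/2})^{1/(1+\nu)}$. For $j\ge C_1J$, the run therefore stays in the ball. For large $K$ we have $2C_1J\le K$. By (20), for every $j\in[C_1J,2C_1J]$ the output norm on $\mathcal E_{j-1}$ is at least a positive constant independent of $K$ and $m$. Summing over these $\Theta(J)$ disjoint events gives $\beta_{\rm u}\ge CJ/m$. ∎
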